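# Generation is no harder than evaluation when cryptography is a black box

Claude

*Autonomous unpublished manuscript*

**Abstract**

Naor showed, assuming quadratic residuosity, that a class of distributions can be learnable with an evaluator and yet not with a generator. The opposite separation follows from any one-way function. We show that Naor's separation does not, as long as the function is used as a black box. If a keyed sampler with access to a function $O$ is learnable with an evaluator for every $O$, then for almost every $O$ all of its distributions are learnable with a generator, from polynomially many samples and queries.

When the evaluator has negligible error, as Naor's does, the conclusion holds for typical keys even if the evaluator is correct only on average and the oracle also supplies injective trapdoor functions. Thus public-key encryption does not suffice for such a separation either. In contrast, the *code* of any one-way function, together with a random oracle, does suffice.

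## 1 Introduction

Kearns et al. [13] gave two meanings to learning a distribution $D$ from samples. An *evaluator* is a circuit that approximates the probability $D(x)$ of a given string. A *generator* is a circuit whose output distribution approximates $D$. They showed that a generator can be easier to learn, and Naor [16] showed that an evaluator can be easier to learn.

The two separations rest on very different ground. For the first, a one-way function is enough. The output of a length-doubling pseudo-random generator on $n$-bit seeds can be generated without any samples. It has no small evaluator $E$, since the test $E(x)\ge 2^{-n-1}$ would distinguish it from uniform.

For the second, the natural tool is a signature scheme, and signatures also follow from any one-way function. But Naor observed that the generic schemes do not yield evaluators, because they accept many strings that the signer would never produce. He turned to a special non-interactive zero-knowledge proof system based on quadratic residuosity, and asked whether such machinery is necessary. Unique signatures, later built from RSA and from bilinear groups [15, 14], also give the separation, again from algebraic assumptions. This leaves a basic question: is the gap between evaluating and generating a consequence of hardness alone, or does it need additional structure?

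We show that black-box hardness is not enough.

1. A class that is learnable with an evaluator relative to every oracle is learnable with a generator relative to a random oracle, on all keys (Theorem 3.1). Hence there is no fully black-box construction of Naor's separation from one-way or collision-resistant functions.
2. If the evaluator has negligible error, it need only work for most keys and most oracles, and the oracle may contain injective trapdoor functions (Theorem 3.2). Hence the irreproducible classes that Naor asks about have no fully black-box construction from public-key encryption.
3. Such classes do exist in the random oracle model, given the code of any one-way function (Theorem 6.1).

As is usual for black-box separations, the learners in the first two results are efficient in samples and queries, and not in time. Section 7 describes the cases that they leave open.

The closest earlier results concern uniqueness. Brakerski, Goldwasser, Rothblum and Vaikuntanathan [5] ruled out black-box constructions of verifiable random functions from one-way permutations, and Fiore and Schröder [8] did so for trapdoor permutations. These results exclude one route to the separation. They do not exclude the separation itself, since a distribution with an evaluator need not have any unique component. The class of Section 6 is an example.

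On the learning side, Xiao [19] related the hardness of learning generators to that of PAC learning, with no requirement that evaluation be easy. Risteski and Vuong [18] recently used cryptography to separate learning the parameters of an Ising model from learning to sample it.

Our learners draw a fake secret consistent with their view and query the points it uses. This idea is due to Impagliazzo and Rudich [11]; see also [1, 5]. The new work lies in showing that the fake secret reproduces the target distribution in statistical distance.

Section 2 explains the ideas, and Section 3 gives the definitions, statements and tools. Sections 4, 5 and 6 prove the three theorems.

## 2 Intuition

While producing the training samples, the sampler makes a set $W$ of oracle queries that the learner does not see. The learner can invent a key $k'$ and a set $W'$ of queries and answers that explain its view equally well. It can then run the sampler with key $k'$ on the oracle overwritten by $W'$. For a tree-based signature scheme this is a poor generator, since it gets the unseen nodes of the tree wrong. We must show that an evaluator rules out such behavior.

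After enough queries by the learner, $W$ and $W'$ are disjoint outside the points it knows. Both explanations then hold in a single oracle, which is itself a legal implementation of the primitive. Relative to that oracle the two keys have learnable evaluators, so the distance between their distributions can be *tested*. It is therefore enough to show that the test accepts.

The test does accept when it compares the fake samples with the old training samples, because the fake secret was chosen to explain them. However, the test is sound only on fresh samples. The set $W'$ is longer than the training set and might be overfitted to it. Section 4 overcomes this by showing that each fake input to the test depends on only a small part of $W'$, whose size does not grow with the training set.

If the evaluator works only for typical oracles, the combined oracle is of no use, since it is not typical. Section 5 uses a different idea. When the probability of a sample can be computed very accurately from a few queries, the sample says almost nothing about the other points. So the hidden queries made for later samples can be ignored, and only the setup has to be faked.

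## 3 Definitions, Results and Tools

### 3.1 Definitions and results

An oracle $O$ assigns to each string $q$, called a *point*, an answer from a fixed set of strings of length $\mathrm{poly}(|q|)$. In a *random oracle* the answers are independent and uniform. For a partial assignment $P$, let $O[P]$ be $O$ overwritten by $P$. Let $W\setminus Q$ denote the pairs of $W$ whose points are not in $\mathrm{dom}\,Q$. A computation *touches* $P$ if it queries a point of $\mathrm{dom}\,P$.

We write $\Delta$ for statistical distance. Evaluators are non-negative, and $\|E-D\|=\sum_x|E(x)-D(x)|$.

The results also hold for the Kullback–Leibler divergence used in [13]. For evaluators this follows from Pinsker's inequality. For generators on $\ell$ bits, mix a generator at distance $\epsilon$ with an $\epsilon$ fraction of the uniform distribution. The divergence is then at most $2\epsilon(1+\ln(2^\ell/\epsilon))$, since $y\ln y\le (y-1)(1+\ln y)$ for $y\geq1$.

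A *keyed class* consists of a probabilistic polynomial time oracle algorithm $G$ and key sets $K_n\subseteq\{0,1\}^n$ that do not depend on the oracle. Let $D_k^O$ be the output distribution of $G^O(k)$. If keys come from a key generator that calls $O$, we take its coins as the key.

**Definition 3.1** *A keyed class is* black-box learnable with an evaluator *if there is an oracle algorithm $L$, running in time $\mathrm{poly}(n,1/\epsilon)$, with the following property. For every $O$, $k\in K_n$ and $\epsilon>0$, given samples from $D_k^O$, it outputs with probability at least $1-\epsilon$ an oracle circuit $E$ with $\|E^O-D_k^O\|\le\epsilon$.*

The generator learners below have unlimited computation. They output oracle circuits of polynomial size.

**Theorem 3.1** *Suppose that a keyed class is black-box learnable with an evaluator. Then there is a learner that uses $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$ samples and queries and satisfies the following for all but a $\delta$ fraction of oracles $O$. For every $k\in K_n$, with probability at least $1-\delta$, it outputs a generator within distance $\epsilon$ of $D_k^O$.*

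For the second theorem we add the standard idealization of a trapdoor function (cf. [9]). The *trapdoor oracle* consists of a random oracle and, for each $\lambda$, three functions:

- a random function $g:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$;
- for each $pk\in\{0,1\}^{3\lambda}$, an independent random injection $e(pk,\cdot):\{0,1\}^\lambda\to\{0,1\}^{6\lambda}$;
- the function $d(sk,c)$, which returns the $z$ with $e(g(sk),z)=c$, or $\bot$ if there is none.

**Theorem 3.2** *Let $O$ be a trapdoor oracle and let $0<\gamma<1$. Let a setup algorithm with access to $O$ output a key $k$ and an oracle circuit $E$. Suppose that the setup, $G$ and $E$ all run in time $T$, and that*
$$\mathbb E\big[\min(1,\|E^O-D_k^O\|)\big]\le(\gamma/T)^6 ,$$
*where the expectation is over $O$ and the setup. Then a learner that is given $E$ can use $O(T/\gamma^2)$ samples and $\mathrm{poly}(T/\gamma)$ queries to output a generator at expected distance $O(\gamma)$ from $D_k^O$.*

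The setup may consist of choosing a key and then learning $E$ from samples. In that case the learner can obtain $E$ by itself.

A *fully black-box construction* [17] must be correct for every implementation of the underlying primitive, with error bounds that do not depend on the implementation. It comes with an efficient reduction that breaks the implementation given any successful adversary, efficient or not.

Naor calls a class *irreproducible* if, given samples for a random key, it is hard to find an element of the support with a new prefix. Here two independent samples share a prefix with negligible probability. The conditions of his Theorem 3.2 provide an evaluator with negligible error.

**Corollary 3.3**

1. *There is no fully black-box construction, from one-way functions or collision-resistant hash functions, of a keyed class that is learnable with an evaluator but not with a generator.*
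2. *There is no fully black-box construction of an irreproducible class for which an evaluator with negligible error can be learned, from these primitives together with injective trapdoor functions or public-key encryption. This holds even if learning may fail on a negligible fraction of keys and coins.*

**Proof.** With probability one, a random oracle is one-way and collision-resistant against any countable family of algorithms making polynomially many queries [11]. In the same sense $(g,e,d)$ is an injective trapdoor function [9], and it yields public-key encryption by [10]. So it suffices to exhibit an adversary that makes polynomially many queries.

For part 1, apply Theorem 3.1 with integer $1/\epsilon$ and $\delta=2^{-n-1/\epsilon}$. By the Borel–Cantelli lemma, for almost every oracle the learner works for all but finitely many $(n,\epsilon)$. These exceptions can be handled by exhaustive search, which gives countably many variants of the learner.

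For part 2, apply Theorem 3.2 with $\gamma=n^{-2}$. By Markov's inequality and Borel–Cantelli, for almost every oracle the expected distance is at most $1/10$ for all large $n$. The generator then outputs an element of the support with a new prefix with probability $9/10-o(1)$. □

### 3.2 Tools

**Fake secrets.** Let $O$ be a random oracle and let $k$ be uniform in $K_n$. At any moment the learner has a *view* $V$, consisting of its samples, its coins, and the set $Q$ of its queries and answers. Let $W$ be the set of queries and answers used by $G$ to produce these samples. We call $Z=(k,W)$ the *secret*.

Given $(V,Z)$, the oracle is uniform outside $W\cup Q$, since nobody has queried it there. We may therefore write
$$O=O_Z:=F[W][Q],$$
where $F$ is an independent random oracle.

A *fake secret* $Z'=(k',W')$ is a fresh sample from the distribution of $Z$ given $V$. The learner can draw one without making queries. Like $W$, the assignment $W'$ agrees with $Q$. We define $O_{Z'}=F[W'][Q]$ with the same $F$. The joint distribution of $(V,F,Z,Z')$ is unchanged when $Z$ and $Z'$ are exchanged.

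**Estimating distance.** Samples and probabilities together allow one to estimate statistical distance [6]. We need the following form. A *block* of $D$ is a list of $m$ independent samples from $D$, together with a string of random coins.

**Lemma 3.4** *Suppose that the class is black-box learnable with an evaluator, and let $\gamma>0$. For some $m=\mathrm{poly}(n,1/\gamma)$ there is a deterministic algorithm, running in time $\mathrm{poly}(n,1/\gamma)$, with the following property. For all oracles $O_1,O_2$ and keys $k_1,k_2\in K_n$, given access to both oracles and independent blocks of $D_1=D_{k_1}^{O_1}$ and $D_2=D_{k_2}^{O_2}$, it estimates $\Delta(D_1,D_2)$ to within $2\gamma$ with probability at least $1-\gamma$.*

**Proof.** Run $L$ with parameter $\gamma/3$ on part of each block, with the corresponding oracle, to obtain $E_1$ and $E_2$. Let $\varphi(x)=(1-E_2(x)/E_1(x))_+$, with $\varphi(x)=0$ if $E_1(x)=0$.

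Suppose both runs succeed. Then $\sum D_1\varphi$ is within $\gamma/3$ of $\sum E_1\varphi=\sum(E_1-E_2)_+$. The latter is within $2\gamma/3$ of $\sum(D_1-D_2)_+=\Delta(D_1,D_2)$. The average of $\varphi$ over the rest of the first block estimates $\sum D_1\varphi$ to within $\gamma$, except with probability $\gamma/3$. □

## 4 A black-box evaluator yields a generator

In this section we prove Theorem 3.1. Fix $n$ and $\epsilon\le1$, and put $\gamma=\epsilon/200$. Let $\mathcal T^O(A,B)$ run the algorithm of Lemma 3.4 on blocks $A,B$ with $O_1=O_2=O$, and accept if the estimate is below $\epsilon/4$. For *every* oracle and every pair of keys:

- if the two distributions are equal, $\mathcal T$ accepts with probability at least $1-\gamma$;
- if their distance exceeds $\epsilon/2$, it accepts with probability at most $\gamma$.

Let $T=\mathrm{poly}(n,1/\epsilon)$ bound the running time of $\mathcal T$ and the time to produce a block. For an integer $r\geq2$ and a large constant $C$, put
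$$s=3rT/\gamma,\qquad t=\lceil CsT/\gamma^2\rceil,\qquad w=3rtT,\qquad N=\lceil w/\gamma\rceil .$$
The learner makes at most $r$ *attempts*. Each uses at most $3t$ blocks of real samples, so $|W|\le w$ throughout. Note that $s$ does not depend on $t$.

An attempt starts by drawing a *pool* of real blocks $A_1,\dots,A_t$. It then uses two operations.

**Probe.** Draw a fake secret $(k',W')$. Generate a block $B'$ of $D_{k'}^{O[W']}$, and run $\mathcal T^{O[W']}(A_i,B')$ for every $i$. Query $O$ on $\mathrm{dom}\,W'$ and on every point asked in these computations. The probe *hits* if these queries touch $W\setminus Q$, with $Q$ taken before the probe.

**Examination.** Draw $N$ independent fake secrets $(k_l,W_l)$, and then a real block $B$. Run $\mathcal T^O(A_i,B)$ for every $i$. For each $l$, generate a block $A'_l$ of $D_{k_l}^{O[W_l]}$ and run the *cross test* $\mathcal T^{O[W_l]}(A'_l,B)$. Query $O$ on every point asked. The *yield* is the set of pairs of $W\setminus Q$ whose points are asked by these $t+N$ tests, with $W$ and $Q$ taken before the examination.

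A *round* consists of $\ell$ probes, with $\ell$ uniform in $\{0,\dots,N-1\}$, followed by one examination. The attempt chooses $j$ uniformly in $\{1,\dots,t\}$ and stops in round $j$, just before the examination. It then draws a fake secret $Z'=(k',W')$ and proposes the generator $G^{O[W']}(k')$.

**Lemma 4.1** *Conditioned on any view at the start of the attempt, the proposal is within distance $\epsilon$ of $D_k^O$ with probability at least $0.9$.*

**Proof.** All probabilities are conditioned on the starting view. Let $V,Q,Z$ be taken at the stopping time.

*Step 1: two counting bounds.* Each probe that hits adds a new point of $W$ to $Q$. So at most $w$ of any $N$ consecutive probes hit. Since $\ell$ is uniform,
$$\Pr[\text{one more probe would hit}]\le w/N\le\gamma. \tag{1}$$
If all $t$ rounds were run, their yields would be disjoint and would have total size at most $w$. Since $j$ is uniform, the yield $\beta$ of the omitted examination has expected size at most $w/t=3rT$. Hence
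$$\Pr[|\beta|>s]\le\gamma. \tag{2}$$

*Step 2: the fake world.* Write $O=O_Z$, $O'=O_{Z'}$ and $O^+=O[W']$. Let $A$ be a fresh block of $D_k^O$ and let $B'$ be a fresh block of $D_{k'}^{O'}$. Let $A^+$ and $B^+$ be the blocks produced from the same keys and coins under $O^+$.

For the analysis, carry out the omitted examination with $Z'$, $O'$ and $B'$ in place of $Z$, $O$ and $B$, using $N$ further fake secrets. Let $\beta'\subseteq W'\setminus Q$ be its yield. By symmetry, (2) holds for $\beta'$. Also, $A_i$ and $B$ are independent blocks of one distribution given $(O,k)$, so by symmetry
$$\mathbb E\Big[\tfrac1t\sum_i\mathcal T^{O'}(A_i,B')\Big]=\mathbb E\Big[\tfrac1t\sum_i\mathcal T^{O}(A_i,B)\Big]\ge1-\gamma. \tag{3}$$

*Step 3: only $\beta'$ matters.* We consider three events, each of which fails with probability at most $\gamma$.

(a) The probe that uses $Z'$ and the coins of $B'$ does not hit. The bound is (1). In this event $W$ and $W'$ share no point outside $Q$, so $O^+=O'[W]$. The oracles $O^+$ and $O'$ differ only on points of $W\setminus Q$. Hence $B^+=B'$, and the tests of $B'$ against the pool run identically under $O^+$ and $O'$. These tests touch $W'\setminus Q$ only inside $\beta'$. Therefore
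$$\mathcal T^{O'}(A_i,B')=\mathcal T^{O[\beta']}(A_i,B')\quad\text{for all } i. \tag{4}$$

(b) The same holds with $Z$ and $Z'$ exchanged, using the coins of $A$. The bound follows by symmetry. In this event $A^+=A$.

(c) Regard the real secret $Z$ as an $(N+1)$-st fake secret in the examination of Step 2, using the coins of $A$. The event is that its cross test touches $W'\setminus Q$ only inside $\beta'$. Given $(V,Z',F,B')$, the $N+1$ cross tests are independent and identically distributed. At most $w$ of them can ask a point of $W'$ that none of the others asks. So the event fails with probability at most $w/(N+1)\le\gamma$.

Under (a) and (b), the last cross test is exactly $\mathcal T^{O^+}(A,B')$. Thus when all three events hold,
$$\mathcal T^{O^+}(A^+,B^+)=\mathcal T^{O[\beta']}(A,B'). \tag{5}$$

*Step 4: from the pool to a fresh block.* Given $(O,k)$, the pool consists of independent blocks. Consider the predicates $X\mapsto\mathcal T^{O[P]}(X,Y)$, where $Y$ is any string of length at most $T$ and $P$ has at most $s$ pairs of strings of length at most $T$. There are $2^{O(sT)}$ such predicates. By Hoeffding's inequality and the choice of $t$, except with probability $\gamma$, the average of each of them over the pool is within $\gamma$ of its expectation.

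The coins of $A$ are independent of $(O,k,B',\beta')$ and of the pool. Using (2), and then (3) and (4), we get
$$\Pr[\mathcal T^{O[\beta']}(A,B')=1]\ \ge\ \mathbb E\Big[\tfrac1t\sum_i\mathcal T^{O[\beta']}(A_i,B')\Big]-3\gamma\ \ge\ 1-5\gamma .$$
By (5), $\mathcal T^{O^+}(A^+,B^+)$ accepts with probability at least $1-8\gamma$.

*Step 5: soundness.* Given $(O^+,k,k')$, the strings $A^+$ and $B^+$ are independent blocks of $D_k^{O^+}$ and $D_{k'}^{O^+}$. The test is sound for every oracle, so
$$\Pr\big[\Delta(D_k^{O^+},D_{k'}^{O^+})>\epsilon/2\big]\le \frac{8\gamma}{1-\gamma}\le9\gamma .$$
By (b), $\mathbb E\,\Delta(D_k^O,D_k^{O^+})\le\gamma$, so this distance exceeds $\epsilon/2$ with probability at most $2\gamma/\epsilon$. The proposal generates $D_{k'}^{O^+}$, and $9\gamma+2\gamma/\epsilon<0.1$. □

**Proof of Theorem 3.1.** At the end of each attempt, estimate the distance between $D_k^O$ and the proposal by Lemma 3.4, with $O_1=O$ and $O_2=O[W']$. Take the median of $O(r)\le t$ estimates, so that the error exceeds $2\gamma$ with probability at most $2^{-r}$. Output the proposal if the median is at most $3\epsilon/2$.

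Whether an attempt is accepted is part of the view. By Lemma 4.1, each attempt is therefore accepted with probability at least $1/2$, given that all earlier ones were rejected. So for uniform $k$ and $O$, the learner fails to output a generator within $2\epsilon$ with probability at most $(r+1)2^{-r}$.

Choose $r=O(n+\log(1/\delta))$ with $2^n(r+1)2^{-r}\le\delta^2$. By Markov's inequality, for all but a $\delta$ fraction of oracles the failure probabilities of all keys sum to at most $\delta$. Replacing $\epsilon$ by $\epsilon/2$ completes the proof. □

## 5 Trapdoor functions do not help accurate evaluators

In this section we prove Theorem 3.2. Put $\epsilon=(\gamma/T)^6$ and $u=\lceil T/\gamma^2\rceil$. We may assume that $\gamma$ is small. Only a set $\Omega$ of $2^{O(T)}$ points is relevant.

### 5.1 Preparing the oracle

Let $\lambda_0=\lceil\log_2(T/\epsilon)\rceil$. The learner first reads all of $g$ and $e$ for $\lambda\le\lambda_0$, using $\mathrm{poly}(T/\gamma)$ queries. From now on these values are public constants and are not counted as points.

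For $\lambda>\lambda_0$, replace the injections by random functions. The probability of any collision is at most $\sum_{\lambda>\lambda_0}2^{3\lambda+2\lambda-6\lambda}\le\epsilon$, so this changes the experiment by at most $\epsilon$. The points of $g$, $e$ and the random oracle now have independent answers.

We regard a call to $d$ as a query to $g$ followed by a *lookup* $(pk,c)$. The lookup returns the first preimage of $c$ under $e(pk,\cdot)$, or $\bot$. A point returned by a lookup counts as queried.

Next we remove lookups from the setup and the sampler. In this section $W$ denotes the queries and answers of the *setup only*, and $Z=(k,W)$. The setup answers each lookup by searching its own earlier queries. The sampler receives $Z$, and searches $W$ and its own earlier queries.

Each such answer is wrong with probability at most $2^{-5\lambda_0}$, since an unqueried point would have to be a preimage. The setup and $u$ samples therefore change with probability $O(\epsilon)$. The hypothesis on $E$ still holds, with $O(\epsilon)$ in place of $\epsilon$. So it suffices to learn the modified distribution, which we denote by $D_Z^O$. The evaluator keeps its real lookups.

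### 5.2 Samples reveal only what the evaluator reads

Fix the outcome $(E,Z)$ of the setup. Then $O$ is uniform outside $W$. Draw $x_1,\dots,x_j$ from $D_Z^O$, where $j\le u$, and run $E^O$ on each. Let $\tau$ record the samples and the transcripts of $E$, and let $\mathrm{dom}\,\tau$ be the points that $E$ queried.

Let $\nu_\tau$ be the distribution of $O$ given $\tau$. Let $\mu_\tau$ be the uniform distribution on oracles that agree with $W$ and with the answers recorded on $\mathrm{dom}\,\tau$.

The next lemma concerns an approximate partition of a product space into subcubes, a setting also studied in [12].

**Lemma 5.1** *On average over the setup and $\tau$,*
$$\Delta(\nu_\tau,\mu_\tau)\le\kappa:=O\big(u^2T(T+\ln(1/\epsilon))\,\epsilon\big)=O(\gamma).$$

**Proof.** Let $\eta=1/(2uT)$. Put each point outside $W$ into a set $S$ independently with probability $\eta$. Obtain $\tilde O$ from $O$ by drawing new answers on $S$. The pair $(O,\tilde O)$ is exchangeable given $S$, and each of the two oracles is independent of $S$.

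Call $\tau$ *valid* for an oracle if it records the true transcripts of $E$ under that oracle. Its likelihood $p(\tau\mid O)$ equals $\prod_iD_Z^O(x_i)$ if it is valid, and $0$ otherwise. Define two measures on tuples $(S,O,\tilde O,\tau)$:
$$M=\Pr[S,O,\tilde O]\;p(\tau\mid O)\;\mathbf 1[S\cap\mathrm{dom}\,\tau=\emptyset],$$
$$\tilde M=\Pr[S,O,\tilde O]\;p(\tau\mid\tilde O)\;\mathbf 1[S\cap\mathrm{dom}\,\tau=\emptyset].$$
We claim that $\|M-\tilde M\|=O(u\epsilon)$, on average over the setup.

First consider those $\tau$ that are valid for both oracles. For them, $\prod_iE^O(x_i)=\prod_iE^{\tilde O}(x_i)$. Let $\theta(O)=\min(1,\|E^O-D_Z^O\|)$. If $u\theta(O)<1$, the $j$-fold products of $E^O$ and $D_Z^O$ differ in norm by at most $(1+\theta(O))^u-1\le2u\theta(O)$. Hence
$$\sum_{\tau\text{ valid for both}}|p(\tau\mid O)-p(\tau\mid\tilde O)|\le2u\big(\theta(O)+\theta(\tilde O)\big).$$
This bound is trivially true when $u\theta(O)\ge1$ or $u\theta(\tilde O)\ge1$. Its expectation is $O(u\epsilon)$.

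Next, suppose that $\tau$ avoids $S$ and is valid for $O$ but not for $\tilde O$. Then a new answer has created a preimage for one of its lookups. Given $(S,O,\tau)$, this has probability at most $uT2^{-5\lambda_0}\le u\epsilon$. The opposite case is symmetric. This proves the claim.

Let $R_\tau$ be the Markov kernel that redraws each point outside $\mathrm{dom}\,W\cup\mathrm{dom}\,\tau$ with probability $\eta$. Let $\pi_\tau\ge(1-\eta)^{uT}\ge1/2$ be the probability that $S$ avoids $\mathrm{dom}\,\tau$. The marginals of $M$ and $\tilde M$ on $(\tau,\tilde O)$ are
$$\Pr[\tau]\,\pi_\tau\,(\nu_\tau R_\tau)(\tilde O)\qquad\text{and}\qquad\Pr[\tau]\,\pi_\tau\,\nu_\tau(\tilde O).$$
It follows that $\mathbb E\,\Delta(\nu_\tau R_\tau,\nu_\tau)=O(u\epsilon)$.

A Markov kernel does not increase distance, so $\mathbb E\,\Delta(\nu_\tau R_\tau^J,\nu_\tau)=O(Ju\epsilon)$. Take $J=\lceil\eta^{-1}\ln(|\Omega|/\epsilon)\rceil$. After $J$ steps every free point has been redrawn, except with probability $\epsilon$. Thus $\Delta(\nu_\tau R_\tau^J,\mu_\tau)\le\epsilon$, and the lemma follows. □

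### 5.3 The learner

Fake secrets are now drawn from the distribution of the setup's secret $Z$ given the view. The learner chooses $j$ uniformly in $\{0,\dots,u-1\}$ and performs $j$ rounds of the following form.

1. Draw a fake secret $Z'=(k',W')$ and run the sampler once with $Z'$ under $O[W']$. Query $O$ at every point it asks.
2. Draw a real sample $x$ and run $E^O(x)$.

It then draws one more fake secret $Z'$ and outputs the sampler for $D_{Z'}^{O[W']}$.

**Proof of Theorem 3.2.** Let $V$ and $Q$ be the final view and set of queries. Let $\sigma$ record one more real sample and the transcript of $E$ on it.

*Counting.* The set $Q$ gains a point of $W$ in at most $T$ of $u$ rounds. So, except with probability $T/u$, neither $\sigma$ nor a run of the output generator touches $W\setminus Q$.

Call $\sigma$ *compatible* with $Z$ if it does not touch $W\setminus Q$ and no pair of $W\setminus Q$ is a preimage for one of its lookups. If $e$ has no collisions, the first condition implies the second. Hence $\sigma$ is compatible with $Z$, except with probability $T/u+\epsilon$.

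The secret $Z$ has $O(T)$ bits. By the chain rule over the $u$ rounds, $I(Z;\sigma\mid V)=O(T/u)$. By Pinsker's inequality, $(V,Z,\sigma)$ and $(V,Z',\sigma)$ are at distance $O(\sqrt{T/u})=O(\gamma)$. So $\sigma$ is compatible with both $Z$ and $Z'$, except with probability $O(\gamma)$.

*Replacing the oracle.* Define $O_Z=F[W][Q]$ and $O_{Z'}=F[W'][Q]$ as in Section 3.2. The view is computed from $E$, the record $\tau$ of $j$ samples, independent coins and point queries. If $O$ had distribution $\mu_\tau$ given $\tau$ and the setup, it would be exactly uniform outside $W\cup Q$ given $(V,Z)$.

By Lemma 5.1, $(V,Z,O)$ is therefore within $2\kappa$ of $(V,Z,O_Z)$. At a cost of $O(\gamma)$ in each bound, we now take $O=O_Z$ and generate $\sigma$ under $O_Z$. Write
$$D=D_Z^{O_Z},\qquad D'=D_{Z'}^{O_{Z'}} .$$
The quantity $\min(1,\|E^{O_Z}-D\|)$ has expectation $O(\gamma)$. By symmetry, so does $\min(1,\|E^{O_{Z'}}-D'\|)$.

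*Comparing the two distributions.* The oracles $O_Z$ and $O_{Z'}$ differ only on points of $W\setminus Q$ and $W'\setminus Q$. Suppose that $\sigma$ is compatible with both secrets. Then its queried points have the same answers under $O_{Z'}$, and $W'$ supplies no new preimage for its lookups.

A new preimage could come only from the values of $F$ on the points of $W\setminus Q$. These values are independent of $\sigma$, so this has probability at most $T^22^{-6\lambda_0}\le\epsilon$.

Consequently the set $X=\{x:E^{O_Z}(x)\ne E^{O_{Z'}}(x)\}$ satisfies $\mathbb E\,D(X)=O(\gamma)$. Since
$$\Delta(D,D')=\sum_x(D(x)-D'(x))_+\le D(X)+\|D-E^{O_Z}\|+\|E^{O_{Z'}}-D'\|$$
and $\Delta\le1$, we obtain $\mathbb E\,\Delta(D,D')=O(\gamma)$.

Finally, the output generator runs under $O_Z[W']$, which differs from $O_{Z'}$ only on points of $W\setminus Q$. It touches those points with probability $O(\gamma)$. Its expected distance from $D'$, and hence from $D$, is $O(\gamma)$. □

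## 6 The code of a one-way function does help

Theorem 3.2 says that a random oracle alone supplies no hardness of the required kind. We now show that it can convert the hardness of an ordinary one-way function into that kind. The construction is the Fiat–Shamir transform [7] of Blum's protocol for Hamiltonicity [4]. What we add is the observation that, with statistically hiding commitments, the probability of every string can be computed.

**Theorem 6.1** *Suppose that one-way functions exist, without an oracle. Then in the random oracle model there is a class, with an efficient key generator, that is irreproducible for polynomial time adversaries and has the following property. For all but a negligible fraction of oracles, one sample yields an evaluator with negligible relative error on every string.*

**Proof.** By a witness-preserving reduction, a one-way function lets us sample a directed graph $\Gamma$ on $v=\mathrm{poly}(n)$ vertices, with a Hamiltonian cycle $C$, such that finding any Hamiltonian cycle in $\Gamma$ is hard. The key is $(\Gamma,C)$.

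Split the oracle into functions $H_1$ and $H_2$ with $n$-bit outputs. A commitment to a bit $b$ is $H_1(b,\rho)$, where $\rho\in\{0,1\}^{3n}$ is random.

To produce a sample, choose a prefix $y\in\{0,1\}^n$ and permutations $\pi_1,\dots,\pi_n$ at random. Let $a$ consist of commitments to all entries of the adjacency matrices of the graphs $\pi_i(\Gamma)$, and let $c=H_2(y,a)$. Output $(y,\Gamma,a)$ and, for each $i$, a response:

- if $c_i=0$, the permutation $\pi_i$ and all openings of the $i$-th matrix;
- if $c_i=1$, the edge set $\pi_i(C)$ and the openings of its entries.

*Evaluation.* The evaluator reads $\Gamma$ from one sample. It gives weight $0$ to a string with a different graph or an incorrect response. It gives any other string the weight $2^{-n}\prod_i\omega_{c_i}$, where
$$\omega_0=\frac{2^{-3nv^2}}{v!},\qquad \omega_1=\frac{2^{-3nv}\,2^{-n(v^2-v)}}{(v-1)!}.$$
This would be the exact probability if unopened commitments were uniform.

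By the Chernoff bound, for all but a negligible fraction of oracles, a commitment to either bit takes each value with probability $(1\pm2^{-n/2})2^{-n}$. The true probability is then within a factor $(1\pm2^{-n/2})^{nv^2}$ of the weight.

*Irreproducibility.* Samples can be simulated from $\Gamma$ alone. Choose $c$ first. When $c_i=0$, proceed honestly. When $c_i=1$, commit to ones along a random Hamiltonian cycle and put uniform strings in the other entries. Then define $H_2(y,a)=c$. Polynomially many queries distinguish this from the real experiment with negligible probability.

Suppose that an adversary making $q$ queries outputs a correct string with a new prefix with probability $p$. We may assume that it makes the queries needed to verify its output. Run it twice with the same coins and the same $H_1$, redrawing the answers of $H_2$ from the query $(y,a)$ onward. By the forking lemma [2], with probability at least $p(p/q-2^{-n})$ we obtain two correct strings with the same $(y,a)$ and different challenges.

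Some matrix is then opened both ways. Unless we have found a collision in $H_1$, which has negligible probability, this gives a Hamiltonian cycle in $\Gamma$. Hence $p$ is negligible. □

## 7 Open questions and further work

Theorem 3.1 allows any polynomial dependence on the accuracy, but requires the evaluator to be learnable for all keys and oracles. Theorem 3.2 allows exceptional keys and oracles, but requires the error to be small compared with the cost of the evaluator. We do not know how to make both relaxations at once. We conjecture that, relative to a random oracle, every samplable class that is learnable with an evaluator is learnable with a generator from polynomially many samples and queries.

Neither theorem covers permutations. Theorem 3.2 uses the sparseness of the range of the trapdoor function, which means that one can invert only strings that somebody has computed. The theorem is false for an ideal trapdoor permutation together with a random oracle, since full-domain hash [3] is then a unique signature scheme. It remains open whether an arbitrary trapdoor permutation, as in Naor's motivating example, suffices in the plain model.

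Finally, can the random oracle be removed from Theorem 6.1? By Corollary 3.3, a construction with those guarantees from one-way functions alone could not be fully black-box.

## References

[1] B. Barak and M. Mahmoody-Ghidary, *Merkle puzzles are optimal*, CRYPTO 2009.

[2] M. Bellare and G. Neven, *Multi-signatures in the plain public-key model and a general forking lemma*, ACM CCS 2006.

[3] M. Bellare and P. Rogaway, *Random oracles are practical*, ACM CCS 1993.

[4] M. Blum, *How to prove a theorem so no one else can claim it*, Proc. International Congress of Mathematicians, 1986.

[5] Z. Brakerski, S. Goldwasser, G. Rothblum and V. Vaikuntanathan, *Weak verifiable random functions*, TCC 2009.

[6] C. Canonne and R. Rubinfeld, *Testing probability distributions underlying aggregated data*, ICALP 2014.

[7] A. Fiat and A. Shamir, *How to prove yourself*, CRYPTO 1986.

[8] D. Fiore and D. Schröder, *Uniqueness is a different story: impossibility of verifiable random functions from trapdoor permutations*, TCC 2012.

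[9] Y. Gertner, S. Kannan, T. Malkin, O. Reingold and M. Viswanathan, *The relationship between public key encryption and oblivious transfer*, FOCS 2000.

[10] O. Goldreich and L. Levin, *A hard-core predicate for all one-way functions*, STOC 1989.

[11] R. Impagliazzo and S. Rudich, *Limits on the provable consequences of one-way permutations*, STOC 1989.

[12] J. Kahn, M. Saks and C. Smyth, *A dual version of Reimer's inequality and a proof of Rudich's conjecture*, CCC 2000.

[13] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire and L. Sellie, *On the learnability of discrete distributions*, STOC 1994.

[14] A. Lysyanskaya, *Unique signatures and verifiable random functions from the DH-DDH separation*, CRYPTO 2002.

[15] S. Micali, M. Rabin and S. Vadhan, *Verifiable random functions*, FOCS 1999.

[16] M. Naor, *Evaluation may be easier than generation*, STOC 1996.

[17] O. Reingold, L. Trevisan and S. Vadhan, *Notions of reducibility between cryptographic primitives*, TCC 2004.

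[18] A. Risteski and T.-D. Vuong, *A computational phase transition for learning-to-sample from Ising models*, arXiv:2605.24752, 2026.

[19] D. Xiao, *Learning to create is as hard as learning to appreciate*, COLT 2010.
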